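# On the Exact Worst-Case Time to Minority Awareness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training on imbalanced data begins with a phase that is blind to hidden minorities. For minorities of amplitude $\psi$, Lezane, Bachoc, Bolte and Loubes bounded its duration by $O(\psi^{-2})$ for gradient descent and by $O(\psi^{-1})$ for sign and spectral descent. We determine, up to constants, how long this phase can last on losses with $d\ge2$ parameters and a bounded $k$-th derivative. The known bounds are attained if and only if $d>k$. For $d<k$, both exponents are multiplied by $d(k-1)/(d(k-2)+k)$. For $d=k$, the gain is logarithmic: in the plane with a bounded Hessian, the worst case of gradient descent is $\psi^{-2}\log\log(1/\psi)/\log^2(1/\psi)$. The same losses are extremal for sign, spectral and gradient descent. The upper bounds rest on a sharp endpoint form of Yomdin's quantitative Sard theorem. We also obtain the exact order of the iteration complexity of gradient descent on bounded sublevel sets in fixed dimension.

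## 1 Introduction

Rare subgroups weigh little in a training loss, and an optimizer may neglect them for a long time. Bachoc et al. (2025) analyzed this effect for gradient descent with a given minority. Lezane et al. (2026) treated the case where only the amplitude $\psi$ of the minority is known. They defined a *minority aware zone*, in which some admissible minority improves at the expense of its majority, and compared optimizers through upper bounds on the time needed to enter it.

Their bounds come with matching examples, but the initial optimality gap in these examples shrinks with $\psi$. The examples therefore certify at most a time of order $\psi^{-1}$ for gradient descent, and a bounded time for sign and spectral descent. We ask how late minority awareness can come when the dimension, the smoothness and the initial gap are fixed and $\psi\to0$.

**Slow trajectories must fold.** For gradient descent, the zone is $\{0<\|\nabla L(\theta)\|<\psi(\|\theta\|+D)\}$. The threshold grows with $\|\theta\|$, so a trajectory that runs far along a gentle slope enters the zone. A slow blind trajectory must instead fold many times within a limited region. Neighbouring folds lie at different loss levels, and smoothness keeps them apart. The question thus becomes a packing problem in which dimension competes with smoothness.

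**Stationarity bounds.** Known lower bounds for reaching $\|\nabla L\|\le\varepsilon$ do not face this constraint. The iterates of Cartis et al. (2010) escape to infinity, and the dimension in Carmon et al. (2020) grows with $1/\varepsilon$. For Lipschitz gradients on the whole space, Zhou et al. (2026) and Ou et al. (2026) recently showed that the query exponent $2$ is optimal in sufficiently large fixed dimension. On a cube, algorithms that query away from the trajectory do better (Vavasis, 1993; Bubeck and Mikulincer, 2020; Ou et al., 2026). These results do not determine the time taken by a descent trajectory confined to a bounded region.

**Sard's theorem.** The critical values of a $C^k$ function on $\mathbb R^d$ are negligible when $d\le k$ (Morse, 1939; Sard, 1942), and $C^{d-1,1}$ regularity suffices (Bates, 1993). When $d>k$, a function can vary along an arc of critical points (Whitney, 1935; see also Norton, 1989). Yomdin (1983) proved that the measure of the $\varepsilon$-critical values decays as a power of $\varepsilon$ when $d<k$. His estimate gives no decay at $d=k$.

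**Main results.** We prove that the decay at $d=k$ is exactly $\log^{-d}(1/\varepsilon)$, which to our knowledge is new (Theorem 3.1). We then determine the worst-case entry time for all $d,k\ge2$ and all norm geometries (Theorem 4.1). A single loss, independent of $\psi$, attains it up to logarithms (Theorem 4.2). The same tools give the complexity of discrete gradient descent on bounded sublevel sets (Corollary 3.3). Our hard losses combine Whitney's idea, the Peano curve with gaps of Osgood (1903), and the descending valleys used in the query lower bounds above.

## 2 Learning process and minority aware zone

Fix integers $d,k\ge2$ and a number $D>0$. We write $\|\cdot\|$ for the Euclidean norm and the induced norm of multilinear forms, and $|A|$ for the Lebesgue measure of a set $A$.

**The loss model.** Training starts at the origin.

**Assumption 2.1 (Loss).** $L\in C^k(\mathbb R^d)$ satisfies $\|\nabla^kL\|\le1$ everywhere, $L(0)-\inf L\le1$ and $\nabla L(0)\ne0$.

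Other finite bounds, or another fixed initialization, only change the constants below.

**Descent methods.** An optimizer assigns to each loss a set-valued field $V_L$. Its trajectories are the absolutely continuous solutions of $\dot\theta\in-V_L(\theta)$ with $\theta(0)=0$.

**Assumption 2.2 (Optimizer of order $p\in\{1,2\}$).** $V_L$ has nonempty convex compact values and a closed graph. There is $\alpha\ge1$, independent of $L$, such that for all $\theta$ and all $v\in V_L(\theta)$,
$$
\langle v,\nabla L(\theta)\rangle\ge\alpha^{-1}\|\nabla L(\theta)\|^p,\qquad \|v\|\le\alpha\|\nabla L(\theta)\|^{p-1}, \tag{1}
$$
with the convention $0^0=1$.

By equivalence of norms, normalized steepest descent in any norm has order $1$. This includes sign and spectral descent. Unnormalized steepest descent in any norm has order $2$. This includes gradient descent.

We call *descent curve* any absolutely continuous curve, started at time $0$ from the origin, for which $v=-\dot\theta(t)$ satisfies (1) almost everywhere. Under Assumption 2.1, such a curve obeys
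$$
\int\|\nabla L(\theta(t))\|^p\,dt\le\alpha. \tag{2}
$$
Trajectories exist locally (Aubin and Cellina, 1984), and they are global by (1) and (2).

**The zone.** A minority loss $L_0\in C^2$ is admissible if $\|\nabla L_0(\theta)\|\le\psi(\|\theta\|+D)$ everywhere. The minority aware zone $Z_\psi$ consists of the points $\theta$ at which some admissible $L_0$ satisfies $\langle v,\nabla(L-L_0)(\theta)\rangle<0$ for all $v\in V_L(\theta)$. The entry time is
$$
t_{\rm entry}=\inf\{t\ge0:\theta(t)\in Z_\psi\}.
$$

Lezane et al. (2026, Section 3.3) show that $\theta\in Z_\psi$ if and only if $\langle v,\nabla L(\theta)\rangle<\psi(\|\theta\|+D)\|v\|$ for all $v\in V_L(\theta)$. Since (1) implies $\langle v,\nabla L\rangle\ge\alpha^{-2}\|v\|\|\nabla L\|$, we obtain
$$
\{0<\|\nabla L\|<\psi(\|\theta\|+D)\}\subset Z_\psi\subset\{\|\nabla L\|<\alpha^2\psi(\|\theta\|+D)\}. \tag{3}
$$
By continuity and $\nabla L(0)\ne0$, it follows that
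$$
\|\nabla L(\theta(t))\|\ge\psi(\|\theta(t)\|+D)\qquad\text{for }t<t_{\rm entry}. \tag{4}
$$

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $d,k,D,\alpha$.

## 3 Near-critical values and time spent in a ball

For $0<\varepsilon\le1/2$, set
$$
\omega(\varepsilon)=\begin{cases}\varepsilon^{(k-d)/(k-1)}&\text{if }d<k,\\ \log^{-d}(1/\varepsilon)&\text{if }d=k,\\ 1&\text{if }d>k.\end{cases}
$$

**Theorem 3.1 (Near-critical values).** Let $d\le k$ and let $L\in C^k(\mathbb R^d)$ satisfy $\|\nabla^kL\|\le1$. For $R\ge1$ and $0<\varepsilon\le1/2$,
$$
\big|\{L(\theta):\|\theta\|\le R,\ \|\nabla L(\theta)\|\le\varepsilon\}\big|\le CR^d\omega(\varepsilon).
$$
For $R=1$ and each small $\varepsilon$, some such $L$ makes this measure at least $c\,\omega(\varepsilon)$.

The bound for $d<k$ is Yomdin's. The bound for $d=k$ is proved in Appendix B.1. A descent curve moves slowly only at near-critical levels, which leads to the following estimate.

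**Lemma 3.2 (Time in a ball).** Under Assumption 2.1, let $R\ge1$ and $0<\varepsilon\le1/4$. A descent curve of order $p$ spends time at most $CR^d\varepsilon^{-p}\omega(\varepsilon)$ in $\{\|\theta\|\le R,\ \|\nabla L\|\ge\varepsilon\}$.

For $R=1$ this estimate is sharp, and it extends to discrete gradient descent.

**Corollary 3.3 (Gradient descent on a bounded sublevel set).** Consider the losses that satisfy Assumption 2.1, $\|\nabla^2L\|\le1$ and $\{L\le L(0)\}\subset\{\|\theta\|\le1\}$. Let $\theta_0=0$ and $\theta_{n+1}=\theta_n-\frac12\nabla L(\theta_n)$. As $\varepsilon\to0$, the worst-case number of steps needed to reach $\|\nabla L(\theta_n)\|\le\varepsilon$ has exact order
$$
\varepsilon^{-1-\frac{d-1}{k-1}}\ \text{ if }d<k,\qquad \frac{\varepsilon^{-2}}{\log^d(1/\varepsilon)}\ \text{ if }d=k,\qquad \varepsilon^{-2}\ \text{ if }d>k.
$$

## 4 Entry times, dimension and smoothness

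A trajectory that travels to distance $R$ has more room to fold. In exchange, it needs a slope of order $\psi R$ to stay blind. Balancing these two effects gives
$$
\Phi(\psi)=\begin{cases}\psi^{-\gamma}&\text{if }d<k,\\ \big(\psi\log(1/\psi)\big)^{-1}&\text{if }d=k,\\ \psi^{-1}&\text{if }d>k,\end{cases}
\qquad\text{where }\gamma=\frac{d(k-1)}{d(k-2)+k}.
$$
Set $T_p(\psi)=\Phi(\psi)^p$, with one exception: if $d=k=2$, set $T_2(\psi)=\Phi(\psi)^2\log\log(1/\psi)$.

**Theorem 4.1 (Worst-case entry time).** Fix $d,k,D,\alpha$. For all sufficiently small $\psi$, the following hold.

(i) Under Assumptions 2.1 and 2.2, every trajectory satisfies $t_{\rm entry}\le C\,T_p(\psi)$.

(ii) There is a $C^\infty$ loss satisfying Assumption 2.1, with all derivatives of orders $0,\dots,k$ bounded by $1$, on which every trajectory of every optimizer satisfying Assumption 2.2 has $t_{\rm entry}\ge c\,T_p(\psi)$.

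| Regime | Sign and spectral descent | Gradient descent |
|---|---|---|
| $d>k$ | $\psi^{-1}$ | $\psi^{-2}$ |
| $d=k\ge3$ | $\psi^{-1}/\log(1/\psi)$ | $\psi^{-2}/\log^2(1/\psi)$ |
| $d=k=2$ | $\psi^{-1}/\log(1/\psi)$ | $\psi^{-2}\log\log(1/\psi)/\log^2(1/\psi)$ |
| $d<k$ | $\psi^{-\gamma}$ | $\psi^{-2\gamma}$ |

*Table 1: Exact orders of the worst-case entry time. The upper bounds in the first row are those of Lezane et al. (2026).*

The loss in Theorem 4.1(ii) depends on $\psi$. Removing this dependence costs at most logarithmic factors.

**Theorem 4.2 (One loss for all amplitudes).** Fix $d,k,D,\alpha$. There is a $C^\infty$ loss satisfying Assumption 2.1 on which every trajectory of every optimizer satisfying Assumption 2.2 has
$$
t_{\rm entry}\ge c\,\Phi(\psi)^p/\log^8(1/\psi)\qquad\text{for all sufficiently small }\psi.
$$

**Remark 4.3 (Clipping and discrete steps).** Clipping at threshold $\tau_{\rm clip}$ preserves the path and the zone of gradient descent. The loss decreases at rate at least $\tau_{\rm clip}^2$ while clipping is active, so entry is delayed by at most $\tau_{\rm clip}^{-2}$. The last column of Table 1 therefore applies to clipping. Under the additional bound $\|\nabla^2L\|\le1$, it also gives the worst-case number of gradient steps of size $1/2$ before entry (Appendix B.3).

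These results have two consequences for the comparison of optimizers.

— The quadratic advantage of normalized methods occurs on a common problem. On the loss of Theorem 4.2, the entry time of gradient descent is the square of that of sign or spectral descent, up to logarithms.

— The worst-case dependence on $\psi$ is set by the normalization and by the pair $(d,k)$. The choice of norm affects only constants. For two parameters and a bounded third derivative, for instance, the exponents are $4/5$ and $8/5$ in every geometry.

## References

- J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.
- F. Bachoc, J. Bolte, R. Boustany and J.-M. Loubes. When majority rules, minority loses: bias amplification of gradient descent. *NeurIPS*, 2025.
- S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.* 117, 1993.
- S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968, 2020.
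- Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
- C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.
- C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75, 1978.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
- C. Lezane, F. Bachoc, J. Bolte and J.-M. Loubes. On the comparison of optimizers for imbalanced learning. arXiv:2610.06421, 2026.
- A. P. Morse. The behavior of a function on its critical set. *Ann. of Math.* 40, 1939.
- A. Norton. Functions not constant on fractal quasi-arcs of critical points. *Proc. Amer. Math. Soc.* 106, 1989.
- W. F. Osgood. A Jordan curve of positive area. *Trans. Amer. Math. Soc.* 4, 1903.
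- W. Ou, A. Paudice and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2026.
- A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* 48, 1942.
- S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 1993.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- H. Zhou, C. Liu and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

## A Auxiliary results and comments

### A.1 General comments

— Our constants depend on $d$. The results do not quantify the gains from gradient support or rank that appear in the bounds of Lezane et al. (2026).

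— Newton's method and momentum methods fall outside Assumption 2.2.

— The hard losses are built for the purpose. We do not claim that they arise from standard networks.

### A.2 Two classical tools

**Lemma A.1 (Yomdin, 1983; Yomdin and Comte, 2004, Chapter 1).** Let $P$ be a polynomial of degree at most $m$ on $\mathbb R^d$, and let $B$ be a ball of radius $s$. The values of $P$ on $\{x\in B:\|\nabla P(x)\|\le\varepsilon\}$ can be covered by $C(d,m)$ intervals of length $\varepsilon s$.

Suppose that $\|\nabla^kf\|\le1$, and let $Q$ be a cube of side $s$. The Taylor polynomial $P$ of degree $k-1$ at the centre of $Q$ satisfies $|f-P|\le Cs^k$ and $\|\nabla f-\nabla P\|\le Cs^{k-1}$ on $Q$. Hence
$$
\big|f(\{x\in Q:\|\nabla f(x)\|\le s^{k-1}\})\big|\le Cs^k. \tag{5}
$$

**Lemma A.2 (Whitney partition of unity; Hörmander, 1983, Section 1.4).** Let $\varrho:\mathbb R^d\to(0,\infty)$ be $1$-Lipschitz. There are points $x_m$ and a smooth, locally finite partition of unity $(\varphi_m)$ such that $\operatorname{supp}\varphi_m\subset B(x_m,\varrho(x_m)/2)$ and $\|\nabla^j\varphi_m\|\le C(d,j)\varrho^{-j}$. Each point lies in at most $C(d)$ supports.

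## B Proofs of the upper bounds

### B.1 Near-critical values

Cover the ball of radius $R$ by $C(R/s)^d$ cubes of side $s=\varepsilon^{1/(k-1)}$ and apply (5). This gives the bound $CR^ds^{k-d}$. It proves the upper bound of Theorem 3.1 when $d<k$, and also when $d=k$ and $\varepsilon$ is bounded away from $0$.

Now let $k=d$. Put $f(x)=(3R)^{-d}L(3Rx-R\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$, and $J=\lfloor\log_2(1/\varepsilon)/(d-1)\rfloor$. Then $\|\nabla^df\|\le1$, and it suffices to prove, for large $J$, that
$$
|f(E)|\le CJ^{-d},\qquad\text{where }E=\{x\in[0,1)^d:\|\nabla f(x)\|\le2^{-J(d-1)}\}. \tag{6}
$$

Dyadic cubes are taken half-open. We use a local scale in the style of Fefferman and Phong (1978):
$$
\delta(x)=\max_{1\le j\le d-1}\|\nabla^jf(x)\|^{1/(d-j)}.
$$
By definition, $\|\nabla f\|\le\delta^{d-1}$. Taylor's formula gives
$$
\|\nabla^jf(y)\|\le\sum_{i=0}^{d-j}\delta(x)^{d-j-i}\frac{\|y-x\|^i}{i!}\le\big(\delta(x)+\|y-x\|\big)^{d-j},
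$$
so $\delta$ is $1$-Lipschitz. The next two lemmas treat large and small values of $\delta$ respectively.

**Lemma B.1 (Holes).** There is an integer $\nu=\nu(d)$ with the following property. Suppose that a dyadic cube of side $h\ge2^{\nu-J}$ contains a point $x$ with $\delta(x)>h$. Then it contains a dyadic cube of side $2^{-\nu}h$ disjoint from $E$.

*Proof.* Let $\lambda<1$ be a power of two, and let $Q$ be the dyadic cube of side $s=\lambda h$ containing $x$. Let $P$ be the Taylor polynomial of $\nabla f$ at $x$ of degree $d-2$. Then $\|\nabla f-P\|\le(\sqrt d\,s)^{d-1}$ on $Q$.

For some $1\le j\le d-1$ we have $\|\nabla^jf(x)\|>h^{d-j}$. Equivalence of norms on polynomials of bounded degree gives
$$
M:=\sup_Q\|P\|\ge c\,h^{d-j}s^{j-1}\ge c\lambda^{-1}s^{d-1},
\qquad \sup_Q\|\nabla P\|\le CM/s.
$$
Hence $\|P\|\ge M/2$ on a dyadic subcube of $Q$ of side $c's$, where $c'$ depends only on $d$. Fix $\lambda=\lambda(d)$ small enough. On this subcube we then have $\|\nabla f\|>s^{d-1}$. Define $\nu$ by $2^{-\nu}=c'\lambda$. Since $s\ge2^{-J}$, the subcube misses $E$. ∎

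For $h>0$, let $w_h=\min(\delta/h,\,h/\delta)$, with $w_h=0$ where $\delta=0$. Summing two geometric series gives
$$
\sum_{h\in2^{\mathbb Z}}w_h(x)\le4\qquad\text{for every }x. \tag{7}
$$

**Lemma B.2 (Flat paths).** Let $\pi$ be a polygonal path from $x$ to $y$. If $\delta(x)\le h$ and the arclength integral $\int_\pi w_h$ is less than $h/2$, then $|f(x)-f(y)|\le2^{d-1}h^d$.

*Proof.* Suppose that $\delta$ reaches $2h$ on $\pi$. As $\delta$ is $1$-Lipschitz, the path has length at least $h$ inside $\{h\le\delta\le2h\}$. There $w_h\ge1/2$, which contradicts the hypothesis. Thus $\delta<2h$ on $\pi$, and so $\|\nabla f\|\le\delta^{d-1}\le2^dh^{d-1}w_h$ on $\pi$. Integrating proves the claim. ∎

**Lemma B.3 (One round of removal).** There are $q\in(0,1)$ and $n_0$, depending only on $d$, with the following property. Let $U\subset[0,1)^d$ be a union of dyadic cubes of side $2^{-m}$, and let the integer $n\ge n_0$ satisfy $m+3n\le J$. Then some union $U'\subset U$ of dyadic cubes of side $2^{-m-3n}$ satisfies
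$$
|U'|\le q|U|,\qquad \big|f\big(E\cap(U\setminus U')\big)\big|\le Cn^{-d}|U|.
$$

*Proof.* Take $n_0=\max(\nu,16d)$. By (7), some $h\in\{2^{-m-n-1},\dots,2^{-m-2n}\}$ satisfies $\int_Uw_h\le4|U|/n$. Let $s$ be the power of two with $n/(32d)<s/h\le n/(16d)$. Then $h\le s\le2^{-m}$. Split $U$ into dyadic cubes $S$ of side $s$.

For $x,y\in S$, let $\pi_{xy}$ be the path from $x$ to $y$ that changes the coordinates one at a time, in order. If $x$ and $y$ are independent and uniform in $S$, its $i$-th segment lies on a uniformly distributed line of direction $e_i$ through $S$. The mean of $\int_{\pi_{xy}}w_h$ is therefore at most $d\,s\,|S|^{-1}\int_Sw_h$. By Fubini's theorem and Markov's inequality, there is $y_S\in S$ such that
$$
B_S=\Big\{x\in S:\int_{\pi_{xy_S}}w_h\ge h/2\Big\}\qquad\text{satisfies}\qquad|B_S|\le2d\,\frac sh\int_Sw_h.
$$
In particular, $\sum_S|B_S|\le|U|/2$.

Consider the dyadic cubes $Q\subset S$ of side $h$ that are not contained in $B_S$. Over all $S$, they fill at least half of $U$. Treat each of them as follows.

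- If $\delta>h$ somewhere on $Q$, remove the subcube given by Lemma B.1. It contains no point of $E$.
- If $\delta\le h$ on $Q$, remove all of $Q$. The oscillation of $f$ on $Q$ is at most $\sqrt d\,h^d$. Lemma B.2, applied at a point of $Q\setminus B_S$, then gives $|f-f(y_S)|\le Ch^d$ on $Q$.

The remaining set $U'$ is a union of dyadic cubes of side $2^{-\nu}h\ge2^{-m-3n}$, and $|U'|\le(1-2^{-\nu d-1})|U|$. The values of $f$ on the removed part of $E$ lie in one interval of length $Ch^d$ for each $S$. There are $|U|/s^d$ cubes $S$, and $h/s\le32d/n$. ∎

*Proof of (6).* Start from $U=[0,1)^d$. Apply Lemma B.3 successively with $n_i=\lfloor J/(6i^2)\rfloor$, for $i=1,\dots,I$, where $I=\lfloor J^{1/3}\rfloor$. This is allowed for large $J$, since $3\sum_in_i\le J$ and $n_i\ge J/(12i^2)\ge n_0$.

The final set has volume at most $q^I$ and is a union of dyadic cubes of side $2^{-J}$. Applying (5) to these cubes gives
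$$
|f(E)|\le C\sum_{i\ge1}q^{i-1}\Big(\frac{12i^2}J\Big)^d+Cq^I\le CJ^{-d}.\qquad∎
$$

### B.2 Proofs of Lemma 3.2 and Theorem 4.1(i)

When $d>k$, both statements follow from (2) and (4). Assume that $d\le k$.

*Proof of Lemma 3.2.* The function $\ell=L\circ\theta$ is absolutely continuous and nonincreasing. For every Borel set of times $I$, we therefore have
$$
\int_I\|\nabla L(\theta(t))\|^p\,dt\le\alpha\int_I|\ell'|=\alpha|\ell(I)|.
$$
Let $j\ge0$ satisfy $2^{j+1}\varepsilon\le1/2$. By Theorem 3.1, the time spent in the ball with $2^j\varepsilon\le\|\nabla L\|\le2^{j+1}\varepsilon$ is at most $CR^d(2^j\varepsilon)^{-p}\omega(2^{j+1}\varepsilon)$.

The ratio $\omega(2^{j+1}\varepsilon)/\omega(\varepsilon)$ equals $2^{(j+1)(k-d)/(k-1)}$ if $d<k$, and is at most $(j+2)^d$ if $d=k$. Since $(k-d)/(k-1)<1\le p$, the sum over $j$ is at most $CR^d\varepsilon^{-p}\omega(\varepsilon)$.

At the remaining times, $\|\nabla L\|\ge1/4$. By (2), their measure is at most $16\alpha\le C\varepsilon^{-p}\omega(\varepsilon)$. ∎

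*Proof of Theorem 4.1(i).* Let $\varepsilon_*=1/\Phi(\psi)$ and $R_*=\varepsilon_*/\psi$. The definition of $\Phi$ gives $R_*^d\,\omega(\varepsilon_*)\asymp1$. By (4) and (2), the time spent in $\{\|\theta\|\ge R_*\}$ before entry is at most $\alpha\Phi(\psi)^p$.

Cover the rest of the space by the unit ball, to which we assign $R=1$, and by the shells $\{R/2<\|\theta\|\le R\}$ with $R=2,4,\dots$ and $R\le2R_*$. On each of these sets, (4) gives $\|\nabla L\|\ge c_0\psi R$ before entry, where $c_0=\min(1/2,D)$. By Lemma 3.2, the time spent there before entry is at most
$$
CR^d(\psi R)^{-p}\omega(c_0\psi R)\le C\,\Phi(\psi)^p\,(R/R_*)^\beta,\qquad \beta=d+\frac{k-d}{k-1}-p.
$$
Unless $d=k=p=2$, we have $\beta>0$, and the sum over $R$ is at most $C\Phi(\psi)^p$. If $d=k=p=2$, then $\beta=0$ and the number of terms is $O(\log R_*)=O(\log\log(1/\psi))$. ∎

### B.3 Discrete gradient descent

Assume that $\|\nabla^2L\|\le1$, and write $g_n=\nabla L(\theta_n)$. Interpolate the iterates by $\theta(n/2+t)=\theta_n-tg_n$ for $0\le t\le1/2$. On this segment, $\|\nabla L-g_n\|\le\|g_n\|/2$. Hence no $g_n$ vanishes, and the interpolation is a descent curve of order $2$ with $\alpha=5$.

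If $\|g_n\|>\varepsilon$, then $\|\nabla L\|\ge\varepsilon/2$ on the segment. Lemma 3.2 with $R=1$ thus gives the upper bound of Corollary 3.3.

If $\theta_n\notin Z_\psi$ and $\psi\le1$, then $\psi(\|\theta\|+D)\le2\|g_n\|\le4\|\nabla L\|$ on the segment. So (4) holds with $\psi/4$, and the proof of Theorem 4.1(i) applies. The lower bounds below hold for all descent curves, and hence for this interpolation.

## C Lower bounds

### C.1 A valley along a prescribed path

**Definition C.1 (Track).** A track with constant $\Lambda\ge1$ is a simple polygonal path with axis-parallel edges $E_1,\dots,E_N$, where $3\le N\le\infty$, whose lengths $r_i$ satisfy
$$
\Lambda^{-1}\le\frac{r_{i+1}}{r_i}\le\Lambda,\qquad\sum_ir_i^k\le\Lambda,\qquad\sum_{l=i}^jr_l^k\le\Lambda\operatorname{dist}(E_i,E_j)^k\quad\text{for }j\ge i+2. \tag{8}
$$
Consecutive edges may be collinear. An infinite track is required to tend to infinity. We always translate the midpoint of $E_1$ to the origin.

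In this subsection, constants may also depend on $\Lambda$.

**Lemma C.2 (Valley).** For every track there is $L\in C^\infty(\mathbb R^d)$, with $\|\nabla^jL\|\le1/2$ for $0\le j\le k$, that has the following property. Let $\theta$ be a descent curve of order $p$, let $2\le n<N$, and let
$$
0\le t\le c\sum_{i=2}^nr_i^{\,k-p(k-1)}.
$$
Then, for some $i\le n$,
$$
\operatorname{dist}(\theta(t),E_i)\le r_i\qquad\text{and}\qquad\|\nabla L(\theta(t))\|\ge c\,r_i^{k-1}.
$$

*Proof.* **Step 1: rounding the corners.** Let $\Pi$ parametrize the track, mapping $[i-1,i]$ affinely onto $E_i$, and extend it affinely beyond the ends. Consider also the step function equal to $r_i$ on $[i-1,i)$, extended by constants. Convolve both with an even nonnegative mollifier supported in $[-\xi,\xi]$, where $\xi<1/4$ is a small constant. Call the results $\Gamma$ and $r$, and set $H(u)=\int_0^ur^k$. Parameters $u$ now range over $[0,N]$.

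On $[i-1,i]$ we have $r\asymp r_i$ and $\|\Gamma-\Pi\|\le\Lambda\xi r_i$. For $j\ge1$ we have $|r^{(j)}|+\|\Gamma^{(j)}\|\le C_jr$. By (8), $r$ and $H$ are bounded by $C$. We claim that, for all $u,u'$,
$$
\|\Gamma(u)-\Gamma(u')\|\ge c\,r(u)\min(1,|u-u'|), \tag{9}
$$
$$
|H(u)-H(u')|\le C\big(\|\Gamma(u)-\Gamma(u')\|+r(u)\big)^k. \tag{10}
$$

Suppose first that $|u-u'|\le1/2$. Between $u$ and $u'$, the derivative $\Gamma'$ is a convex combination of the same two consecutive edge vectors. These are perpendicular or have the same direction. Projecting on the sum of their unit directions gives (9) and $\|\Gamma'\|\asymp r$.

Suppose next that $|u-u'|\ge1/2$. Then $\|\Pi(u)-\Pi(u')\|\ge c\max(r(u),r(u'))$. This is immediate for equal or adjacent edges, and follows from (8) otherwise. For $\xi$ small, we deduce that $\|\Gamma(u)-\Gamma(u')\|\ge\frac12\|\Pi(u)-\Pi(u')\|$. This gives (9). With (8), it also gives (10) for nonadjacent edges. For equal or adjacent edges, the left side of (10) is at most $Cr(u)^k$.

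**Step 2: tubular coordinates.** For small $\tau>0$, consider the tube
$$
\mathcal N=\{x=\Gamma(u)+r(u)z:\ 0<u<N,\ z\perp\Gamma'(u),\ \|z\|<3\tau\}.
$$
If a point $x$ has two such representations, (9) forces $|u-u'|\le C\tau$. Between $u$ and $u'$, the function $\|x-\Gamma(\cdot)\|^2$ has second derivative at least $(c-C\tau)r^2>0$. Both parameters are critical points of this function, so $u=u'$.

Apply the implicit function theorem to $\langle x-\Gamma(u),\Gamma'(u)\rangle=0$. It shows that $\mathcal N$ is open, that $u$ and $z$ are smooth functions of $x$, and that
$$
\nabla u=\frac{\Gamma'}{\|\Gamma'\|^2-\langle x-\Gamma,\Gamma''\rangle}.
$$
Write $r=r(u(x))$. With constants independent of $\tau$, we obtain
$$
\nabla u\perp z,\qquad\|\nabla u\|\asymp r^{-1},\qquad\|\nabla^ju\|+\|\nabla^jz\|\le C_jr^{-j}\quad(j\ge1).
$$

Define $\varrho(x)=\min_{u'}\big(\|x-\Gamma(u')\|+r(u')\big)$ on $\mathbb R^d$. This function is positive and $1$-Lipschitz. On $\mathcal N$ we have $\varrho\asymp r$. Indeed, $u'=u$ gives the upper bound. For the lower bound, $r(u')\ge cr$ when $|u-u'|\le1$, and $\|x-\Gamma(u')\|\ge(c-3\tau)r$ otherwise, by (9).

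**Step 3: the loss in the tube.** On $\mathcal N$, set
$$
F=-H(u)+\tau^{-3/2}r^k\|z\|^2.
$$
Since $\nabla\|x-\Gamma(u(x))\|^2=2rz$, we have
$$
\nabla\|z\|^2=\frac2r\big(z+O(\|z\|^2)\big),\qquad\nabla F=2\tau^{-3/2}r^{k-1}z-\big(1+O(\sqrt\tau)\big)r^k\nabla u.
$$
Where $\|z\|\ge\tau/2$, both gradients make an angle $O(\sqrt\tau)$ with $z$. Fix $\tau$ so small that their unit directions differ there by at most $\alpha^{-2}$. At such points,
$$
\langle v,\nabla F\rangle\ge\alpha^{-2}\|v\|\|\nabla F\|\quad\Longrightarrow\quad\langle v,\nabla\|z\|^2\rangle\ge0. \tag{11}
$$
From now on, constants may depend on $\tau$. The two terms of $\nabla F$ are orthogonal, so $\|\nabla F\|\asymp r^{k-1}$ on $\mathcal N$.

**Step 4: extension.** Apply Lemma A.2 to $\varrho$. Let $u_m$ attain the minimum defining $\varrho(x_m)$, and set $G=-\sum_mH(u_m)\varphi_m$.

Fix $x$ and any parameter $u_0$ with $\|x-\Gamma(u_0)\|+r(u_0)\le C\varrho(x)$. If $x\in\operatorname{supp}\varphi_m$, then $\|\Gamma(u_m)-\Gamma(u_0)\|\le C\varrho(x)$. Write $G+H(u_0)=\sum_m(H(u_0)-H(u_m))\varphi_m$. By (10) and the boundedness of $H$,
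$$
\|\nabla^j(G+H(u_0))(x)\|\le C\min(1,\varrho(x)^k)\,\varrho(x)^{-j}\le C\qquad(0\le j\le k).
$$
For $x\in\mathcal N$ we may take the fixed parameter $u_0=u(x)$. Step 2 gives $\|\nabla^j(F+H(u_0))(x)\|\le Cr^{k-j}$. Hence $\|\nabla^j(F-G)\|\le Cr^{k-j}$ on $\mathcal N$.

Take a cutoff $\chi=\chi_1(u)\chi_2(\|z\|^2)$ equal to $1$ on $\{1/4\le u\le N-1/4,\ \|z\|\le\tau\}$, supported in $\{1/8\le u\le N-1/8,\ \|z\|\le2\tau\}$, and satisfying $\|\nabla^j\chi\|\le Cr^{-j}$. Put
$$
L=c_1\big(G+\chi\,(F-G)\big).
$$
For a small constant $c_1>0$, this smooth function has the required derivative bounds.

**Step 5: motion.** A descent curve starts at $u=1/2$, $z=0$. Consider the region $\{1/4<u<n,\ \|z\|<\tau\}$, where $L=c_1F$. By (11), the curve keeps $\|z\|\le\tau/2$ while in this region. It cannot reach $u=1/4$, because there $F\ge-H(1/4)>-H(1/2)$, which is the initial value of $F$. So it can only leave through $u=n$.

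When $u\in[i-1,i]$, the curve is within $r_i$ of $E_i$, since $\xi$ and $\tau$ are small. Moreover, $\|\nabla L\|\asymp r_i^{k-1}$, and (1) gives
$$
|\dot u|\le\|\nabla u\|\,\|\dot\theta\|\le Cr_i^{-1+(p-1)(k-1)}.
$$
Crossing $[i-1,i]$ therefore takes time at least $c\,r_i^{k-p(k-1)}$. Summing over $2\le i\le n$ concludes the proof. ∎

### C.2 A Peano curve with gaps

**Lemma C.3 (Folding).** For each $n\ge1$ there is a path $P_n$ in the lattice $\mathbb Z^d$, contained in $[0,a_n]^d$, that joins $0$ to $a_n\mathbf 1$ with $N_n\asymp3^{nd}$ unit edges. Here
$$
a_n\asymp3^n\ \text{ if }d<k,\qquad a_n\asymp n3^n\ \text{ if }d=k,\qquad a_n\asymp3^{nd/k}\ \text{ if }d>k.
$$
The number $\ell(x,y)$ of edges between any two of its vertices satisfies $\ell(x,y)\le C\|x-y\|^k$.

*Proof.* **Construction.** Let $P_0$ be a monotone path from $0$ to $\mathbf 1$, with $a_0=1$. Given $P_n$, arrange $3^d$ cubes of side $a_n$ in a grid indexed by $\iota\in\{0,1,2\}^d$, separated by gaps of width $b_n=\lceil3^{nd/k}\rceil$.

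Order the indices recursively: run through $\{0,1,2\}^{d-1}$ forwards for $\iota_d=0$, backwards for $\iota_d=1$, and forwards for $\iota_d=2$. A step in coordinate $i$ then has sign $(-1)^{\sum_{j>i}\iota_j}$, and it occurs only when $\iota_j\in\{0,2\}$ for all $j<i$. Its sign is thus $(-1)^{\sum_{j\ne i}\iota_j}$.

Cross cube $\iota$ between opposite corners by a reflected copy of $P_n$. Choose the entry corner to be low in coordinate $i$ exactly when $\sum_{j\ne i}\iota_j$ is even. By the sign rule, each exit corner faces the next entry corner across a gap. Join them by a straight connector of $b_n$ edges. This defines $P_{n+1}$, with
$$
a_{n+1}=3a_n+2b_n,\qquad N_{n+1}=3^dN_n+(3^d-1)b_n.
$$
These recursions give the stated orders, as well as
$$
N_{n+1}\le C_0\min(a_n,b_n)^k \tag{12}
$$
for a constant $C_0\ge d$.

**Separation.** We first show that $\ell(x,e)\le C_0\|x-e\|^k$ when $e$ is an endpoint of the path. This is clear for $P_0$. In $P_{n+1}$, it follows by induction if $x$ lies in the cube containing $e$. Otherwise $\|x-e\|\ge a_n$, and (12) applies.

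We now prove by induction that $\ell(x,y)\le(C_0+1)\|x-y\|^k$. Two vertices of $P_{n+1}$ fall into one of four cases.

- They lie in the same cube. The induction hypothesis applies.
- They lie on the same connector. Then $\ell(x,y)=\|x-y\|$, which is an integer.
- They lie in a cube and on a connector that meet at a corner $e$. Then $\langle x-e,y-e\rangle\le0$, so $\|x-y\|\ge\max(\|x-e\|,\|y-e\|)$. The endpoint estimate gives the claim.
- They lie in disjoint pieces. These are faces of a product grid with spacings $a_n$ and $b_n$, so $\|x-y\|\ge\min(a_n,b_n)$. Then (12) applies. ∎

A *chain* is obtained by translating scaled paths $s_mP_{n_m}$, called its blocks, so that each starts where the previous one ends.

**Lemma C.4 (Chains).** Suppose that $s_{m+1}\asymp s_m$ and $\sum_mN_{n_m}s_m^k\le C$. If the chain is infinite, suppose also that $\sum_ms_ma_{n_m}=\infty$. Then the chain is a track, with $\Lambda$ depending only on $d,k$ and the constants in these hypotheses.

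*Proof.* Only the last condition of (8) needs checking. Let $x$ and $y$ be vertices, with $x$ before $y$. If they lie in different blocks, cut the path between them at the junctions of blocks. This writes $y-x=\sum_jv_j$, with every $v_j$ in the nonnegative orthant. As $k\ge2$, we have $\sum_j\|v_j\|^k\le\|y-x\|^k$. In all cases, Lemma C.3 therefore bounds the sum of $r_l^k$ between $x$ and $y$ by $C\|y-x\|^k$.

The distance between two edges $E_i,E_j$ is attained at vertices, because the edges either belong to one lattice or are ordered coordinatewise. For $j\ge i+2$, the path between these vertices contains $E_{i+1},\dots,E_{j-1}$. The two remaining terms $r_i^k$ and $r_j^k$ are comparable to $r_{i+1}^k$ and $r_{j-1}^k$. ∎

### C.3 Proofs of Theorems 4.1(ii) and 4.2

Set
$$
\varepsilon_n=N_n^{-(k-1)/k},\qquad R_n=a_nN_n^{-1/k},\qquad\psi_n=\varepsilon_n/R_n.
$$
In each of the three regimes, Lemma C.3 gives, for large $n$,
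$$
R_n\asymp\omega(\varepsilon_n)^{-1/d},\qquad\Phi(\psi_n)\asymp\varepsilon_n^{-1},\qquad\psi_{n+1}\asymp\psi_n,\qquad\log(1/\psi_n)\asymp n.
$$
Every loss given by Lemma C.2 satisfies Assumption 2.1.

*Proof of Theorem 4.1(ii) for $(d,k)\ne(2,2)$.* Apply Lemma C.2 to the single block $N_n^{-1/k}P_n$. For a time at least $c\varepsilon_n^{-p}$, every descent curve satisfies $\|\theta\|+D\le CR_n$ and $\|\nabla L\|\ge c\varepsilon_n$. By (3), it stays outside $Z_\psi$ during this time if $\psi\le c'\psi_n$, for a small constant $c'$. Take the largest such $n$. Then $\psi\asymp\psi_n$, and $t_{\rm entry}\ge c\,\Phi(\psi)^p$. ∎

*Proof of Theorem 4.1(ii) for $d=k=2$.* Here $a_n\asymp n3^n$ and $N_n\asymp a_n^2/n^2$. Chain the blocks $s_mP_n$ with $s_m=2^m/a_n$, for $0\le m\le M=\lfloor\log_2n\rfloor$. Since $\sum_mN_ns_m^2\le C4^M/n^2\le C$, Lemmas C.4 and C.2 apply.

Along block $m$ we have $\|\theta\|+D\le C2^m$ and $\|\nabla L\|\ge c2^m/a_n$. By (3), the curve stays outside $Z_\psi$ if $\psi\le c'/a_n$. For the largest such $n$, we have $a_n\asymp1/\psi$ and $n\asymp\log(1/\psi)$, and
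$$
t_{\rm entry}\ge cN_n\sum_{m=0}^Ms_m^{2-p}\asymp\begin{cases}a_n/n&\text{if }p=1,\\ a_n^2\log n/n^2&\text{if }p=2.\end{cases}
$$
In both cases this is of order $T_p(\psi)$. ∎

*Proof of Theorem 4.2.* Chain the blocks $s_mP_m$ with $s_m=(m^2N_m)^{-1/k}$, for all $m\ge1$. We have
$$
\sum_mN_ms_m^k=\sum_mm^{-2}<\infty,\qquad\sum_ms_ma_m\ge c\sum_mm^{-2/k}=\infty.
$$
Lemmas C.4 and C.2 thus provide a loss that does not depend on $\psi$.

Apply the conclusion of Lemma C.2 up to the last edge of block $m\ge2$. For a time at least
$$
c\,m^{-2}s_m^{-p(k-1)}\ge c\,m^{-2}\varepsilon_m^{-p},
$$
every descent curve satisfies $\|\theta\|+D\le CmR_m$ and $\|\nabla L\|\ge c\,s_m^{k-1}\ge c\,m^{-2}\varepsilon_m$. By (3), it stays outside $Z_\psi$ during this time if $\psi\le c'm^{-3}\psi_m$.

Take the largest such $m$. Then $\psi\asymp m^{-3}\psi_m$ and $m\asymp\log(1/\psi)$. Since $\psi\mapsto\psi\Phi(\psi)$ is nondecreasing, $\Phi(\psi)\le Cm^3\Phi(\psi_m)\le Cm^3/\varepsilon_m$. Hence $t_{\rm entry}\ge c\,m^{-2-3p}\Phi(\psi)^p$, and $2+3p\le8$. ∎

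### C.4 Sharpness in Theorem 3.1 and Corollary 3.3

Apply Lemma C.2 to the single block $sP_n$ with $s=1/(8\sqrt d\,a_n)$. The $s$-neighbourhood of this track lies in $\{\|\theta\|\le1/4\}$. Lemma C.3 gives $N_ns^k\asymp\omega(s^{k-1})$, and consecutive values of $n$ give comparable values of $s$.

Along the arc $\Gamma([1,N_n-1])$ from the proof of Lemma C.2, we have $\|\nabla L\|\le Cs^{k-1}$, and $L$ sweeps an interval of length at least $cN_ns^k$. The smallest $n$ with $Cs^{k-1}\le\varepsilon$ gives the lower bound of Theorem 3.1.

For Corollary 3.3, fix a smooth function $\zeta$ with values in $[0,1]$, equal to $0$ on $\{\|\theta\|\le1/2\}$ and to $1$ on $\{\|\theta\|\ge1\}$. For a small constant $\lambda=\lambda(d,k)$, the loss $\tilde L=\lambda(L+2\zeta)$ belongs to the class of the corollary.

While it remains in $\{\|\theta\|\le1/2\}$, the interpolated gradient descent on $\tilde L$ is a descent curve of order $2$ for $L$, with $\alpha=5/\lambda$ (Appendix B.3). Build $L$ for this value of $\alpha$. By Lemma C.2, the curve stays in $\{\|\theta\|\le1/4\}$ and satisfies $\|\nabla\tilde L\|\ge cs^{k-1}$ for a time at least $cN_ns^{k-2(k-1)}$. Take the largest $n$ with $cs^{k-1}>\varepsilon$. Gradient descent then needs at least $c\,\varepsilon^{-2}\omega(\varepsilon)$ steps. ∎
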